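# The Exact Distribution-Free Rate of Hölder Least Squares via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a ball of $\alpha$-Hölder functions is the standard example of empirical risk minimization over a class too rich for the entropy method. In dimension $d>2\alpha$, the bound of Birgé and Massart (1993) gives squared error $n^{-\alpha/d}$, while the minimax rate is $n^{-2\alpha/(2\alpha+d)}$. For every $0<\alpha<1$, we determine the true worst-case rate over metric spaces of covering dimension $d$, assuming only centered noise of bounded variance. Let $\lambda>2$ solve $\lambda^\alpha+(\lambda-2)^\alpha=2$, and put $\beta=1/\log_2\lambda$. Least squares is minimax optimal for $d<2\beta$. For $d>2\beta$, its risk has exact order $n^{-2\alpha\beta/((\alpha+\beta)d)}$, strictly between the two classical rates. For $\alpha=1/2$ this is $n^{-1/(d\log_23)}$. The upper bound follows from a deterministic optimal transport inequality. The lower bound holds already when the labels are independent tosses of a biased coin.

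## 1 Introduction

A basic question in learning theory is how well empirical risk minimization performs over a large hypothesis class. The usual answer is an entropy integral. When the integral converges, it typically gives the minimax rate. When it diverges, it gives a slower rate, and the theory does not say whether the estimator or the analysis is at fault.

Hölder classes are the classical test case. Their entropy integral diverges polynomially once the dimension $d$ exceeds $2\alpha$. Birgé and Massart (1993) showed that the slow rate does occur on specially constructed variants of these classes, which leaves open what happens on the Hölder ball itself. The Lipschitz case $\alpha=1$ was settled recently, and there the slow rate is the true one (Wang, 2026). For $\alpha<1$, we know of no published improvement on $n^{-\alpha/d}$.

We analyze the estimator through the transport plan that certifies its optimality. The standard argument bounds the error by the cost of transporting the noise when moving mass a distance $t$ costs $t^\alpha$. We show that $t^\alpha$ can be replaced by the cheaper cost $t^\beta$, for an explicit $\beta>\alpha$.

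The resulting bound has three properties. 1) It improves on the entropy bound by a power of $n$ whenever $\alpha<1$ and $d>2\alpha$. 2) It needs no symmetry or homoscedasticity of the noise, and no regularity of the input distribution. 3) Under its assumptions it is sharp up to constants, except for a logarithmic factor at one critical dimension.

**Outline.**

- Section 3 states the matching risk bounds (Theorems 3 and 4).
- Section 4 discusses the exponent and the scope of the lower bound.
- Section 5 extends the upper bound to other losses (Corollary 5).
- Section 6 presents the underlying transport inequality (Theorem 6) and outlines its proof.
- The appendices contain complete proofs.

## 2 Related Work

Entropy bounds for least squares are developed by Birgé and Massart (1993) and van de Geer (2000). A divergent entropy integral does not by itself decide optimality. Least squares remains optimal, sometimes up to logarithms, for isotonic regression and other set-structured models (Han, 2021). It is suboptimal for several convex regression models when $d\ge5$ (Kur et al., 2024). For convex classes, suboptimality is due to bias under mild conditions (Kur et al., 2023). Kuchibhotla and Patra (2022) give entropy bounds for heteroscedastic and heavy-tailed noise.

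The closest results concern Lipschitz regression on $[0,1]^d$. Peng (2026) proves that least squares is optimal in sup-norm for $d\le2$ and suboptimal for $d\ge3$. Under Gaussian noise, Wang (2026) finds the worst-case squared risks $n^{-2/3}$, $\sqrt{\log n/n}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. In contrast, we show that the entropy rate is never attained when $\alpha<1$ and $d>2\alpha$. We work in general metric spaces, as do von Luxburg and Bousquet (2004) and Gottlieb et al. (2017).

Two ingredients of our proofs have precedents. We bound the transport cost of the noise by the multiscale method of Dudley (1969); see also Weed and Bach (2019). As in Hou et al. (2023), we treat transport inside the cells of a partition separately from the imbalance between cells. The self-similar point set in our lower bound adapts the example of Reingold and Tarjan (1981), who showed that greedy matching has approximation ratio of order $n^{\log_2(3/2)}$. Emek et al. (2015) use similar sets with smaller gaps to study approximately stable matchings.

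## 3 A Sharp Bound on the Risk of Least Squares

Fix $0<\alpha<1$ and a metric space $(\mathcal X,\rho)$. The hypothesis class is
$$\mathcal F=\{f:\mathcal X\to\mathbb R:\ |f(x)-f(x')|\le\rho(x,x')^\alpha\text{ for all }x,x'\}.$$
We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with $X_i\sim\mu$. The estimator $\hat f$ is any measurable minimizer of $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. Let $N(t)$ be the least size of a Borel partition of $\mathcal X$ into sets of diameter at most $t$.

**Assumption 1.** The space has diameter at most $1$, and $N(t)\le At^{-d}$ for $0<t\le1$, where $A\ge1$ and $d>0$.

**Assumption 2.** The function $f^*(x)=\mathbb E[Y\mid X=x]$ belongs to $\mathcal F$, and $\operatorname{Var}(Y\mid X)\le1$.

Define $\lambda>2$ and $\beta$ by
$$\lambda^\alpha+(\lambda-2)^\alpha=2,\qquad \beta=\frac1{\log_2\lambda}.\tag{1}$$
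The left side of the first equation is increasing and equals $2^\alpha<2$ at $\lambda=2$, so the root is unique. Since $\lambda^\alpha<2<\lambda$, we have $\alpha<\beta<1$. The inequality of arithmetic and geometric means gives $\lambda(\lambda-2)<1$. Hence $\lambda<1+\sqrt2$ and $1.57<2\beta<2$.

**Theorem 3 (Upper bound).** Under Assumptions 1 and 2, there is $C=C(\alpha,d,A)$ such that, for all $n\ge2$,
$$\mathbb E\|\hat f-f^*\|_\mu^2\le C\begin{cases}n^{-\frac{2\alpha}{2\alpha+d}},&d<2\beta,\\[2pt] \big(\log^2n/n\big)^{\frac{2\alpha}{2\alpha+d}},&d=2\beta,\\[2pt] n^{-\frac{2\alpha\beta}{(\alpha+\beta)d}},&d>2\beta.\end{cases}$$

No estimator improves on $n^{-2\alpha/(2\alpha+d)}$ under these assumptions. This is the standard consequence of Assouad's lemma (Tsybakov, 2009), applied to $\lfloor r^{-d}\rfloor$ points at mutual distance $r=n^{-1/(2\alpha+d)}$. The first case is therefore sharp. The next theorem shows that the third is sharp too.

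**Theorem 4 (Lower bound).** Let $d\ge2\beta$. There is $c=c(\alpha,d)>0$ such that, for every large $n$, some finite metric space satisfying Assumption 1 with $A=1$ carries a distribution $\mu$ with the following property. If $Y\sim\mathrm{Bernoulli}(2/3)$ is independent of $X$, then with probability $1-o(1)$ every least squares estimator satisfies
$$\|\hat f-f^*\|_\mu^2\ge c\,n^{-\frac{2\alpha\beta}{(\alpha+\beta)d}}.$$

The proofs are in Appendices A.1 and A.2.

## 4 Key Properties of the Rate

### 4.1 Exact vs. Classical Exponents

For $d>2\beta$, all three rates have the form $n^{-2\alpha b/((\alpha+b)d)}$. The entropy bound has $b=\alpha$, the minimax rate has $b=d/2$, and the true rate has $b=\beta$. When $\alpha=1/2$ we have $\lambda=9/4$, and the exponents of $1/n$ are as follows.

| Dimension | Entropy bound | Least squares | Minimax |
|---|---|---|---|
| $2$ | $0.250$ | $0.315$ | $0.333$ |
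| $3$ | $0.167$ | $0.210$ | $0.250$ |
| $d\ge2$ | $1/(2d)$ | $1/(d\log_23)$ | $1/(d+1)$ |

Among integer covering dimensions, least squares is thus optimal in the worst case if and only if $d=1$, whatever the value of $\alpha$. Optimality holds in particular on $[0,1]$ for $\alpha<1/2$, the range of the Birgé–Massart examples.

### 4.2 Skewed vs. Symmetric Noise

In Theorem 4 the regression function is constant, so all of the error comes from fitting noise. Take two nearby inputs, one observed once and the other twice. When their noise sums have opposite signs, the Hölder constraint between them becomes active and carries residual mass from one to the other. For skewed noise, this transfer has nonzero mean. Many such pairs act as a pump, which pushes the fitted function up a self-similar staircase.

The mean transfer vanishes for symmetric noise. Theorem 4 therefore makes no claim about Gaussian noise. Skewness is typical for binary labels, where the noise is symmetric only if the conditional probability is $0$, $1/2$ or $1$.

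### 4.3 Metric vs. Euclidean Domains

Theorem 3 applies to cubes, manifolds and fractal supports. Theorem 4 shows that it cannot be improved under a covering condition, which is the hypothesis of the classical theory. The extremal spaces depend on $n$. They look like subsets of a line above scale $n^{-1/d}$ and contain large equilateral sets at that scale. We do not determine the exact exponent for the particular space $[0,1]^d$ with $d\ge2$.

## 5 Risk Bounds under Other Losses

The argument uses little about the squared loss beyond monotonicity of its derivative. Let $\mathcal F_M=\{f\in\mathcal F:\|f\|_\infty\le M\}$.

**Corollary 5.** Suppose Assumption 1 holds with $d>2\beta$. Let each $\ell(\cdot,y)$ be differentiable and $m_0$-strongly convex on $[-M,M]$. Suppose $f^*\in\mathcal F_M$ and that, given $X$, the variable $\ell'(f^*(X),Y)$ has mean zero and variance at most one. Then every measurable minimizer $\hat f$ of $\sum_i\ell(f(X_i),Y_i)$ over $\mathcal F_M$ satisfies
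$$\mathbb E\|\hat f-f^*\|_\mu^2\le C(\alpha,d,A,M,m_0)\,n^{-\frac{2\alpha\beta}{(\alpha+\beta)d}}.$$

This covers maximum likelihood in logistic regression with bounded Hölder log-odds. The proof is in Appendix A.4.

## 6 Main Result

Theorem 3 rests on a deterministic inequality. Fix $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed, and write $\rho_{ij}=\rho(x_i,x_j)$. For $0<b\le1$, let
$$K_b=\{g\in\mathbb R^n:|g_i-g_j|\le\rho_{ij}^b\text{ for all }i,j\}.$$
By McShane's extension theorem, every $g\in K_b$ extends to $\mathcal X$ with the same Hölder bound. The fitted values of least squares are therefore given by the Euclidean projection $\Pi$ onto $K_\alpha$. For $\eta\in\mathbb R^n$ with $\sum_i\eta_i=0$, define
$$\mathcal W_b(\eta)=\max_{g\in K_b}\langle\eta,g\rangle .$$

**Theorem 6 (Transport inequality for the Hölder projection).** Let $f^*\in K_\alpha$, let $\sum_i\eta_i=0$, and put $h=\Pi(f^*+\eta)-f^*$. Then
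$$\sum_{i=1}^n|h_i|^{1+\beta/\alpha}\le2^{\beta/\alpha}\,\mathcal W_\beta(\eta).$$

With $\alpha$ in place of $\beta$, this is the usual basic inequality $\|h\|_2^2\le2\mathcal W_\alpha(\eta)$, which gives the rate $n^{-\alpha/d}$.

### 6.1 Optimal Transport Interpretation

A *flow* is an array $\pi_{ij}\ge0$, with divergence $(\operatorname{div}\pi)_i=\sum_j(\pi_{ij}-\pi_{ji})$. Kantorovich–Rubinstein duality, which here is linear programming duality, states that
$$\mathcal W_b(\eta)=\min\Big\{\sum_{i,j}\sigma_{ij}\rho_{ij}^b:\ \sigma\ge0,\ \operatorname{div}\sigma=-\eta\Big\}.\tag{2}$$

Call an ordered pair $(x,x')$ *tight* for a function $\phi$ if $\phi(x)-\phi(x')=\rho(x,x')^\alpha$. The Lagrange multipliers of least squares form a flow on the tight pairs of $\hat f$. This flow transports the residuals optimally for the cost $\rho^\alpha$. We compare it with a flow that transports the noise optimally for the cost $\rho^\beta$. The comparison reduces to a statement about single paths.

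**Lemma 7 (Path inequality).** Let $\phi\in\mathcal F$, and let $z_0,\dots,z_s$ be a path with total length $L=\sum_i\rho(z_{i-1},z_i)$. Suppose each step is labeled *tight* or *free*, and every step labeled tight is tight for $\phi$. Let the *cost* $S$ be the sum of $\rho(z_{i-1},z_i)^\beta$ over the free steps. Then
$$\phi(z_s)-\phi(z_0)+L^\alpha\le2S^{\alpha/\beta}.$$

Tight steps cost nothing. They lower $\phi$, but they also lengthen the path and so relax the Hölder constraint between its ends. Equation (1) describes the best trade between these effects: two unit rises, separated by a tight drop of length $\lambda-2$, form a maximal rise of length $\lambda$.

### 6.2 Proof Outline for Theorem 6

**Step 1: Decomposing the error.** The sum of the two flows has divergence $-h$. It splits into paths that lead from points with $h<0$ to points with $h>0$.

**Step 2: Bounding one path.** We delete the tight steps in decreasing order of length and apply induction to the pieces. This bounds every partial sum of the drops. Majorization then bounds the total length, which proves Lemma 7.

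**Step 3: Summing over paths.** Lemma 7 bounds the errors at the two ends of each path by its cost. The weighted costs sum to at most $\mathcal W_\beta(\eta)$.

## 7 Conclusion

We determined the distribution-free rate of Hölder least squares under a covering condition. For $\alpha<1$, the transition to suboptimality occurs at dimension $2\beta$, strictly above the point where the entropy integral diverges. Beyond it, the rate is governed by a self-similar transport configuration. The logarithmic factor at $d=2\beta$ and the exact exponent on Euclidean cubes remain open.

## Appendix A. Proofs

Throughout, $\kappa=\alpha/\beta\in(0,1)$ and $q=\beta/\alpha>1$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### A.1 Proof of the Upper Bound (Theorem 3)

Put $r=n^{-1/(2\alpha+d)}$ and $\xi_i=Y_i-f^*(X_i)$. Condition on the inputs, and write $\xi=\eta+\zeta$ as in Lemma 9. Let $h'=\Pi(f^*+\eta)-f^*$. Projections are nonexpansive, so
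$$\|\hat f-f^*\|_n^2\le2\|h'\|_n^2+2\|\zeta\|_n^2 .$$
Since $1+q>2$, Theorem 6 and two applications of Jensen's inequality give
$$\mathbb E\|h'\|_n^2\le\Big(\frac{2^q}n\,\mathbb E\,\mathcal W_\beta(\eta)\Big)^{\frac{2\alpha}{\alpha+\beta}}.$$
Summing the geometric series in Lemma 9 yields
$$\frac1n\mathbb E\,\mathcal W_\beta(\eta)\le C\begin{cases}r^{\beta-d/2}n^{-1/2}=r^{\alpha+\beta},&d<2\beta,\\ n^{-1/2}\log n,&d=2\beta,\\ n^{-\beta/d},&d>2\beta.\end{cases}$$
Also $\mathbb E\|\zeta\|_n^2\le N(r)/n\le Ar^{2\alpha}$, and $r^{2\alpha}$ is at most a constant times the claimed rate in each case. This proves the bound in the empirical norm. Lemma 10 transfers it to $\|\cdot\|_\mu$. ∎

### A.2 Proof of the Lower Bound (Theorem 4)

We build a function $g\in\mathcal F$ of large amplitude, together with a flow on its tight pairs whose divergence nearly equals the noise. The estimator must then nearly saturate the same constraints. Asymptotic notation refers to $n\to\infty$.

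**Step 1: The space.** Let $\varepsilon,c_0>0$ be absolute constants, fixed in Step 2. Put
$$B=3/\alpha,\qquad t_0=(\varepsilon/n)^{1/d},\qquad\theta=t_0^\alpha/(2B).$$
Let $k=2^J$ be the largest power of two with $\theta k^{1+\kappa}\le c_0$. Put
$$H=\theta k^\kappa=\theta\lambda^{\alpha J},\qquad m=\lceil n/(5k\varepsilon)\rceil .$$
Then
$$kH\le c_0,\qquad H\asymp\frac1k\asymp n^{-\frac{\alpha\beta}{(\alpha+\beta)d}},\qquad\theta=o(H).\tag{3}$$
Since $d\ge2\beta$ and $\beta>\alpha$, we have $k=O(n^{1/4})$. Hence $k^2=o(m)$.

Take the $k$ unit intervals and the function $\phi$ from Lemma 11. Call the intervals *rungs* and their endpoints *nodes*. The left endpoint of a rung is its *lower* node, and the right endpoint is its *upper* node. The space $\mathcal X$ consists of the following sites.

- Each node carries $m$ *plain* sites.
- Each rung carries $m$ further disjoint *couples* $(u,v)$, with $u$ at its lower node and $v$ at its upper node.

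Write $t(x)$ for the node of a site $x$. For distinct sites, define
$$\rho(x,x')^\alpha=\begin{cases}\theta(B-1),&\text{if }x,x'\text{ form a couple},\\ \theta\big(|t(x)-t(x')|^\alpha+B\big),&\text{otherwise}.\end{cases}$$

We check that $\rho$ is a metric. The function $\omega(t)=(t^\alpha+B)^{1/\alpha}$ has positive decreasing derivative $(1+Bt^{-\alpha})^{1/\alpha-1}$. It is therefore increasing, concave and subadditive, which settles triangles containing no couple. A triangle contains at most one couple, and that couple is its shortest side. After division by $\theta^{1/\alpha}$, the other two sides differ by at most
$$\omega(1)-\omega(0)\le(e^{1/3}-1)B^{1/\alpha}\le\tfrac23B^{1/\alpha}\le(B-1)^{1/\alpha}.$$
The last step is Bernoulli's inequality. So the triangle inequality holds in all cases.

Next we check Assumption 1. For large $n$, we have $\operatorname{diam}(\mathcal X)^\alpha\le2H\le2^{-\alpha}$. If $t<t_0$, then $N(t)\le4mk\le n/\varepsilon\le t^{-d}$. If $t_0\le t\le1$, then $\theta B\le t^\alpha/2$. Cutting $[0,\lambda^J]$ into intervals $I$ with $\theta|I|^\alpha\le t^\alpha/2$ gives
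$$N(t)\le\lceil(2H)^{1/\alpha}/t\rceil\le\lceil1/(2t)\rceil\le1/t\le t^{-d},$$
because $d\ge2\beta>1$.

Finally, let $\mu$ give mass $2/(5mk)$ to the upper site of each couple and mass $1/(5mk)$ to every other site. Each rung then has mass $1/k$.

**Step 2: The mean transfer.** The noise $\xi_i=Y_i-2/3$ equals $1/3$ with probability $2/3$, and $-2/3$ otherwise. Define the *charge* of a site by $z(x)=\sum_{i:X_i=x}\xi_i$. For a couple $(u,v)$, put
$$\tau=\min\big(z(u)^+,z(v)^-\big)-\min\big(z(u)^-,z(v)^+\big).$$
Condition on the numbers $(N_u,N_v)$ of observations at the two sites. The mean of $\tau$ is zero if either number is zero or if the two are equal. For $(N_u,N_v)=(1,2)$, it is
$$\frac23\cdot\frac59\cdot\frac13-\frac13\cdot\frac49\cdot\frac23=\frac2{81}.$$
For $(2,1)$ it is $-2/81$. In all cases $|\tau|\le N_u+N_v$.

The counts have bounded second moments. They converge in law to independent Poisson variables with means $\varepsilon$ and $2\varepsilon$. Hence $\mathbb E\tau$ converges to a limit $\bar\tau$, and
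$$\bar\tau=\frac2{81}e^{-3\varepsilon}\big(2\varepsilon^3-\varepsilon^3\big)+O(\varepsilon^4)\qquad\text{as }\varepsilon\to0 .$$
For a plain site $x$, both $\mathbb Ez(x)^+$ and $\mathbb Ez(x)^-$ are at least $\frac29\mathbb P(N_x=1)$, which tends to $\frac29\varepsilon e^{-\varepsilon}$. Fix $\varepsilon$ so small that $0<\bar\tau<\frac19\varepsilon e^{-\varepsilon}$. Set
$$c_0=\bar\tau/(40\varepsilon),\qquad w=m\,\mathbb E\tau .$$

Let $T_j$ be the sum of $\tau$ over the couples of rung $j$. Let $Z_j^{\rm lo}$ and $Z_j^{\rm up}$ be the total charges at its two nodes. These three variables have means $w$, $0$ and $0$.

We use the Efron–Stein inequality: the variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling one variable. Resampling one observation changes each of the three variables by $O(1)$. It changes them only if the old or new input lies on rung $j$, which has probability at most $2/k$. Their variances are therefore $O(n/k)=O(m)$. The same bound holds for the total positive charge and the total negative charge on the plain sites of a node.

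It follows that
$$E:=\sum_{j=1}^k\Big(|Z_j^{\rm lo}-T_j+w|+|Z_j^{\rm up}+T_j-w|\Big)$$
has mean $O(k\sqrt m)=o(m)$. By the inequalities of Markov and Chebyshev and a union bound over nodes, the following hold with probability $1-o(1)$:

- (a) $E=o(m)$;
- (b) at every node, the sums of $z^+$ and of $z^-$ over the plain sites are both at least $w$.

We work on this event from now on.

**Step 3: A feasible function.** Set $s(x)=B/2$ if $z(x)\ge0$, and $s(x)=-B/2$ otherwise. We then modify each couple with $z(u)<0\le z(v)$. If $|z(u)|\le z(v)$, increase $s(u)$ by $2$. Otherwise, decrease $s(v)$ by $2$. Since $B\ge3$, we still have $|s|\le B/2$. Define
$$g(x)=\theta\big(\phi(t(x))+s(x)\big).$$

The Hölder constraints between sites that do not form a couple hold because $\phi$ is Hölder and $|s|\le B/2$. For a couple, $\phi(t(v))=\phi(t(u))+1$, and there are three cases.

- If $z(u)\ge0>z(v)$, then $g(u)-g(v)=\theta(B-1)$. So $(u,v)$ is tight.
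- If $z(u)<0\le z(v)$, then $g(v)-g(u)=\theta(B-1)$. So $(v,u)$ is tight.
- Otherwise, $|g(u)-g(v)|=\theta\le\theta(B-1)$.

Thus $g\in\mathcal F$. Moreover, $\|g\|_\infty\le2H$ for large $n$.

**Step 4: A flow on tight pairs.** We build a flow $\pi$ in three stages. Each stage sends mass from positively charged sites to negatively charged sites, and never uses more than the remaining charge of a site.

1. In each couple with charges of opposite sign, send $\min(|z(u)|,|z(v)|)$ from the positive site to the negative one. This exhausts every site whose value of $s$ was modified. The net amount sent up rung $j$ is $T_j$.
2. For each $j$, send mass $w$ from positive plain sites at the upper node of rung $j$ to negative plain sites at the lower node of rung $j+1$. Here rung $k+1$ means rung $1$. This is possible by (b).
3. Within each node, match the remaining positive and negative charge as far as possible.

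Every pair used is tight for $g$. For the first stage this was shown in Step 3. For the second it follows from Lemma 11(iii). In the third, both sites are unmodified and share a node, so their values differ by $\theta B$.

The charge left at each node has a single sign. Its total is $Z_j^{\rm lo}-T_j+w$ at a lower node and $Z_j^{\rm up}+T_j-w$ at an upper node. Therefore
$$\|z-\operatorname{div}\pi\|_1=E.\tag{4}$$

**Step 5: The estimator has large amplitude.** Let $h=\hat f-2/3\in\mathcal F$. The class is convex and invariant under adding constants. Comparing $\hat f$ with $2/3+g$ gives $\sum_i(\xi_i-h(X_i))(g-h)(X_i)\le0$. Hence
$$\sum_xz(x)(g-h)(x)\le\sum_ih(X_i)(g-h)(X_i)\le\frac14\sum_ig(X_i)^2\le nH^2.\tag{5}$$

Optimality under constant shifts shows that the sample mean of $h$ equals $n^{-1}\sum_xz(x)$. By (3), (4) and (a), its absolute value is at most $E/n=o(1/k)=o(H)$. The oscillation of $h$ is at most $2H$, so $\|g-h\|_\infty\le5H$. Combining (4), (5) and tightness, we obtain
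$$\sum_{x,x'}\pi(x,x')\Big[\rho(x,x')^\alpha-h(x)+h(x')\Big]\le nH^2+5HE\le\frac{wH}2 .$$
The last inequality holds for large $n$, because $nH\le5\varepsilon mkH\le\bar\tau m/8\le w/4$ and $5E\le w/4$.

Every bracket is nonnegative. The flow sends mass $w$ from the last node to the first, along pairs with $\rho^\alpha\ge H$. One of these pairs must therefore satisfy $h(x)-h(x')\ge H/2$. Hence $|h(x_0)|\ge H/4$ for some site $x_0$ at the first or the last node.

Fix $j_0$ with $\lambda^{-\alpha j_0}\le1/16$. By Lemma 11(iv), every site $x$ on the $2^{-j_0}k$ rungs at that end satisfies
$$\rho(x,x_0)^\alpha\le H/16+\theta B\le H/8 .$$
Thus $|h|\ge H/8$ on a set of $\mu$-measure $2^{-j_0}$. We conclude that $\|h\|_\mu^2\ge2^{-j_0}H^2/64$, and (3) finishes the proof. ∎

### A.3 Proofs of the Path and Transport Inequalities (Lemma 7 and Theorem 6)

**Proof of Lemma 7.** Write $R=\phi(z_s)-\phi(z_0)$ for the *rise* of the path, and put $p=1/\alpha$. We always have $R\le L^\alpha$. So the claimed inequality $R+L^\alpha\le2S^\kappa$ implies $R\le S^\kappa$.

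We use induction on the number $m$ of tight steps. If $m=0$, then $L\le S^{1/\beta}$ because $\beta<1$, and the claim follows.

Let $m\ge1$, and let $g_1\ge\dots\ge g_m\ge0$ be the drops of $\phi$ on the tight steps. If $L_0$ is the total length of the free steps, then $L=\|g\|_p^p+L_0$.

Delete the tight steps in this order. After $j$ deletions there are $j+1$ subpaths, some possibly single points. Their costs $S_{j,0},\dots,S_{j,j}$ sum to $S$. Put $U_j=\sum_iS_{j,i}^\kappa$, so that $U_0=S^\kappa$. For $j\ge1$, the rises of the subpaths sum to $R+g_1+\dots+g_j$, and each subpath has fewer than $m$ tight steps. By induction,
$$R+g_1+\dots+g_j\le U_j\qquad(1\le j\le m).\tag{6}$$

The $j$th deletion splits some cost $x+y$ into $x$ and $y$. Hence
$$b_j:=U_j-U_{j-1}=x^\kappa+y^\kappa-(x+y)^\kappa\ge0 .$$
Lemma 8 gives $b_j^p\le(x+y)^{1/\beta}-x^{1/\beta}-y^{1/\beta}$. These bounds telescope, and the final subpaths contain only free steps. So
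$$\|b\|_p^p\le S^{1/\beta}-\sum_iS_{m,i}^{1/\beta}\le S^{1/\beta}-L_0.\tag{7}$$

Let $\delta=(S^\kappa-R)^+$ and $b'=(b_1+\delta,b_2,\dots,b_m)$. By (6), each partial sum of $g$ is at most the corresponding partial sum of $b'$. The sequence $g_j^{p-1}$ is nonnegative and nonincreasing. Summation by parts and Hölder's inequality therefore give
$$\|g\|_p^p\le\sum_jg_j^{p-1}b_j'\le\|g\|_p^{p-1}\|b'\|_p .$$
Thus $\|g\|_p\le\|b'\|_p$. By Minkowski's inequality in $\mathbb R^{m+1}$ and (7),
$$L^\alpha\le\big(\|b'\|_p^p+L_0\big)^{1/p}\le\delta+\big(\|b\|_p^p+L_0\big)^{1/p}\le\delta+S^\kappa .$$
If $\delta>0$, this is the claim. If $\delta=0$, it gives $R\le L^\alpha\le S^\kappa$, and the claim again follows. ∎

**Proof of Theorem 6.** Let $\hat f=f^*+h$. The residual $\eta-h$ lies in the normal cone of the polyhedron $K_\alpha$ at $\hat f$. Hence $\eta-h=\operatorname{div}\pi$ for a flow $\pi$ supported on pairs that are tight for $\hat f$. Let $\sigma$ attain the minimum in (2) with $b=\beta$. Then $\operatorname{div}(\pi+\sigma)=-h$.

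Regard the arcs of $\pi$ and $\sigma$ as distinct arcs of a directed multigraph, labeled tight and free respectively. A nonnegative flow on a finite multigraph is a sum of weighted cycles and of weighted paths leading from vertices of positive divergence to vertices of negative divergence. Discard the cycles. We obtain paths $P$, with weights $w_P$ and costs $S_P$, such that:

- each path starts where $h<0$ and ends where $h>0$;
- the paths with an endpoint at $i$ have total weight $|h_i|$;
- $\sum_Pw_PS_P\le\mathcal W_\beta(\eta)$.

Suppose $P$ leads from $a=a(P)$ to $b=b(P)$. Since $f^*\in K_\alpha$, Lemma 7 gives
$$|h_a|+|h_b|=\hat f_b-\hat f_a+f^*_a-f^*_b\le\hat f_b-\hat f_a+\rho_{ab}^\alpha\le2S_P^{1/q}.$$
As $q\ge1$, it follows that $|h_a|^q+|h_b|^q\le2^qS_P$. Therefore
$$\sum_i|h_i|^{1+q}=\sum_Pw_P\big(|h_{a(P)}|^q+|h_{b(P)}|^q\big)\le2^q\,\mathcal W_\beta(\eta).\qquad∎$$

### A.4 Proof of the Bound for Other Losses (Corollary 5)

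Put $h=\hat f-f^*$ and $\xi_i=-\ell'(f_i^*,Y_i)$. The optimality conditions read
$$-\ell'(\hat f_i,Y_i)=(\operatorname{div}\pi)_i+\nu_i .$$
Here $\pi$ is a flow on tight pairs, and the multipliers $\nu_i$ of the range constraints satisfy $\nu_ih_i\ge0$. Thus $\operatorname{div}\pi=\xi-u$, where
$$u_i=\ell'(\hat f_i,Y_i)-\ell'(f^*_i,Y_i)+\nu_i,\qquad u_ih_i\ge m_0h_i^2 .$$

Let $\bar\xi$ be the mean of the $\xi_i$, and let $\eta=\xi-\bar\xi\mathbf 1$. Take $\sigma$ optimal in (2) with $b=\beta$. Add an extra vertex that sends $\bar\xi$ to each $i$ if $\bar\xi\ge0$, and receives $|\bar\xi|$ from each $i$ otherwise. The combined flow has divergence $-u_i$ at $i$.

Decompose this flow as in the proof of Theorem 6. A path avoiding the extra vertex starts where $h\le0$ and ends where $h\ge0$, so the same estimate applies to it. The other paths have the extra vertex as an endpoint and have total weight $n|\bar\xi|$. Since $|h_i|\le2M$,
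$$m_0\sum_i|h_i|^{1+q}\le\sum_i|u_i||h_i|^q\le2^q\mathcal W_\beta(\eta)+(2M)^qn|\bar\xi| .$$
Lemma 9 with $r=1$ gives $\mathbb E\,\mathcal W_\beta(\eta)\le Cn^{1-\beta/d}$. Also $\mathbb E|\bar\xi|\le n^{-1/2}\le n^{-\beta/d}$. Jensen's inequality and Lemma 10 now conclude the proof as in Appendix A.1. ∎

## Appendix B. Helper Lemmas

### B.1 A Two-Point Inequality

**Lemma 8.** For all $x,y\ge0$,
$$\big(x^\kappa+y^\kappa-(x+y)^\kappa\big)^{1/\alpha}\le(x+y)^{1/\beta}-x^{1/\beta}-y^{1/\beta}.$$

**Proof.** Put $\gamma=1/\beta$, so that $\kappa=\alpha\gamma<1<\gamma$. The case $xy=0$ is trivial. By homogeneity and symmetry, assume $0<x\le1/2$ and $y=1-x$. Let
$$F(x)=x^\kappa+y^\kappa-1>0,\qquad G(x)=1-x^\gamma-y^\gamma>0 .$$
We must show that $F\le G^\alpha$, or equivalently that $D:=\kappa^{-1}\log F-\gamma^{-1}\log G\le0$.

Since $2^\gamma=\lambda$, equation (1) gives
$$F(1/2)=2\lambda^{-\alpha}-1=(1-2/\lambda)^\alpha=G(1/2)^\alpha .$$
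So $D(1/2)=0$. For $x<1/2$, we have $D'(x)=1/Q(\kappa)-1/Q(\gamma)$, where
$$Q(s)=\frac{x^s+y^s-1}{x^{s-1}-y^{s-1}}=x+\frac{y^{1-s}-1}{1-(x/y)^{s-1}}=x+\frac{\int_0^{\log(1/y)}e^{(s-1)t}\,dt}{\int_0^{\log(y/x)}e^{-(s-1)t}\,dt}.$$
In the last fraction, the numerator increases with $s$ and the denominator decreases. Hence $0<Q(\kappa)<Q(\gamma)$ and $D'>0$. Thus $D\le0$ on $(0,1/2]$. ∎

### B.2 Partition Estimates

**Lemma 9 (Transport cost of the noise).** Suppose Assumption 1 holds. Fix $x_1,\dots,x_n\in\mathcal X$ and $n^{-1/d}\le r\le1$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances at most one. Put $t_j=2^{-j}r$, and let $J\ge0$ be least with $t_J\le n^{-1/d}$. Then $\xi=\eta+\zeta$, where $\sum_i\eta_i=0$ and
$$\mathbb E\|\zeta\|_2^2\le N(r),\qquad\mathbb E\,\mathcal W_\beta(\eta)\le C\sqrt n\sum_{j=0}^Jt_j^{\beta-d/2}.$$
If $r=1$, every coordinate of $\zeta$ equals the mean of the $\xi_i$.

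**Proof.** For each $j$, choose a $t_j$-net $Z_j$ of size at most $N(t_j)$. Assign to each $x_i$ a parent in $Z_J$ within distance $t_J$. For $j\ge1$, assign to each point of $Z_j$ a parent in $Z_{j-1}$ within distance $t_{j-1}$. Grouping indices by their ancestor in $Z_j$ gives nested partitions $\mathcal P_j$ of $\{1,\dots,n\}$.

Obtain $\zeta$ by averaging $\xi$ over each cell of $\mathcal P_0$. The first bound follows, as does the last statement, since $N(1)=1$. The vector $\eta=\xi-\zeta$ sums to zero on every cell of $\mathcal P_0$. It is an orthogonal projection of $\xi$, so its covariance is at most the identity. Hence $\mathbb E|\sum_{i\in P}\eta_i|\le\sqrt{|P|}$ for every index set $P$.

Extend any $g\in K_\beta$ to $\mathcal X$, and telescope $g(x_i)$ along the ancestors of $x_i$. The contribution of $Z_0$ vanishes, so
$$\mathcal W_\beta(\eta)\le t_J^\beta\|\eta\|_1+\sum_{j=1}^Jt_{j-1}^\beta\sum_{P\in\mathcal P_j}\Big|\sum_{i\in P}\eta_i\Big| .$$
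By Cauchy–Schwarz, the expectation is at most $nt_J^\beta+\sum_{j\ge1}(2t_j)^\beta\sqrt{nN(t_j)}$. Finally, use $N(t_j)\le At_j^{-d}$ and $\sqrt n\le t_J^{-d/2}$. ∎

**Lemma 10 (From empirical to population error).** Suppose Assumption 1 holds. Let $h$ be a data-dependent difference of two functions in $\mathcal F$. For $0<r\le1$,
$$\mathbb E\|h\|_\mu^2\le6\,\mathbb E\|h\|_n^2+8r^{2\alpha}+32N(r)/n .$$

**Proof.** Partition $\mathcal X$ into $N(r)$ cells of diameter at most $r$. Call a cell $P$ *good* if it contains at least $n\mu(P)/2$ inputs.

If $x$ and $X_i$ share a cell, then $h(x)^2\le2h(X_i)^2+8r^{2\alpha}$. Averaging over the inputs in each cell shows that the good cells contribute at most $4\|h\|_n^2+8r^{2\alpha}$ to $\|h\|_\mu^2$.

On the other cells, use $h(x)^2\le2\|h\|_n^2+8$, which holds because the diameter is at most one. By Chebyshev's inequality, $\mu(P)\,\mathbb P(P\text{ is not good})\le4/n$. Summing over cells gives the result. ∎

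### B.3 The Self-Similar Staircase

**Lemma 11.** For $J\ge0$ and $k=2^J$, there are disjoint intervals $[a_j,a_j+1]$, $1\le j\le k$, listed from left to right with $a_1=0$ and $a_k+1=\lambda^J$, and a function $\phi$ on their endpoints, such that:

- (i) $|\phi(s)-\phi(t)|\le|s-t|^\alpha$, and $0=\phi(0)\le\phi\le\phi(\lambda^J)=\lambda^{\alpha J}$;
- (ii) $\phi(a_j+1)=\phi(a_j)+1$ for all $j$;
- (iii) $\phi(a_j+1)-\phi(a_{j+1})=|a_{j+1}-a_j-1|^\alpha$ for all $j$, where $a_{k+1}=a_1$;
- (iv) for $0\le i\le J$, the first $2^i$ intervals span length $\lambda^i$, and so do the last $2^i$.

**Proof.** For $J=0$, take $\phi(0)=0$ and $\phi(1)=1$.

Given the configuration of length $L=\lambda^J$, place a second copy to its right, after a gap of length $G=(\lambda-2)L$. Add $L^\alpha-G^\alpha$ to the values on the second copy. This number is nonnegative because $\lambda<3$. The function then drops by $G^\alpha$ across the gap. By (1), its final value is $2L^\alpha-G^\alpha=(\lambda L)^\alpha$.

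All claims follow by induction, except the Hölder bound between the two copies. Let $s$ lie in the first copy at distance $a\le L$ from the gap. Let $t$ lie in the second at distance $b\le L$ from the gap. Then
$$-G^\alpha\le\phi(t)-\phi(s)\le a^\alpha+b^\alpha-G^\alpha .$$
The function $a^\alpha+b^\alpha-(a+b+G)^\alpha$ is increasing in $a$ and in $b$. By (1), it equals $G^\alpha$ at $a=b=L$. Hence $|\phi(t)-\phi(s)|\le(a+b+G)^\alpha=|t-s|^\alpha$. ∎
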